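# Optimal quantum datasets for learning a unitary transformation with imperfect training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two mixed states determine an $n$-qubit unitary transformation if a model reproduces their outputs exactly. Yu, Zhao, Zhao, and Wang showed that this size is minimal and asked how the size of a dataset governs the prediction error when training is imperfect. We answer this question up to universal constants. For datasets of size $t\ge2$ and empirical risk $\varepsilon$, the best possible guarantee on the quantum risk is
$$\Theta\Big(\varepsilon+\min\big\{\sqrt{\varepsilon/t},\ 2^n\varepsilon/t\big\}\Big).$$
The upper bound allows the model to be any quantum channel, and the lower bound holds already for unitary models. For $t=2$, the optimal order is attained by two explicit separable states, each prepared with classical randomness and one layer of single-qubit gates. They guarantee risk $O(\sqrt\varepsilon)$ for every $n$. In contrast, no dataset of $2^{o(n)}$ tensor product states gives a nontrivial guarantee that is independent of $n$. We derive consequences for Hamiltonian simulation and oracle compiling.

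## I. Introduction

A supervised learner fits a model to a few examples and then uses it on inputs it has never seen. In unitary learning, the examples are pairs $(\rho_j,U\rho_jU^\dagger)$ for an unknown $n$-qubit unitary $U$, and the model is typically a parameterized circuit. No-free-lunch theorems limit what can be learned from pure, entangled, or low-rank examples [1–3].

Yu, Zhao, Zhao, and Wang [4] found the minimum size of an ancilla-free dataset under perfect training. It is $2^n$ for pure states and two for mixed states. They also gave a sufficient dataset of $n+1$ product states. The sufficiency of two states also follows from earlier work of Reich, Gualdi, and Koch [5], and three states were used in Ref. [6] to identify a unitary under dissipative evolution.

These results for mixed states require the training error to vanish. In practice an optimizer stops at a positive error, and hardware noise makes the model nonunitary. This leads to a question left open in Ref. [4]: *how large must a dataset be for a given training error to guarantee a given prediction error?*

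Quantitative answers are known in other settings. Hofmann [7] bounded the process fidelity using two complementary bases. Mayer and Knill [8] and Lin and Li [9] analyzed the robustness of general sets of pure probes, which must contain at least $2^n$ states. Caro et al. [10] obtained statistical bounds for random data and models with few trainable gates. Favre, Angrisani, and Holmes [11] compared Hilbert–Schmidt risks on different ensembles. In their setting, mixed training states carry an overhead that grows as their purity falls.

Here we determine the optimal guarantee for every number of qubits, every size $t\ge2$, and every training error, with no restriction on the model. The two-state sufficiency theorem of Ref. [4] is recovered at zero error. We also give an optimal pair that is easy to prepare, whereas Ref. [4] points out that its random pairs are not.

One ingredient is a quantum expander. Expanders are known to give dimension-independent commutator inequalities (see Refs. [12, 13] for recent uses). A square-root guarantee for unitary models and a bounded number of states is a short step from such an inequality. The main additional work is to obtain the sharp dependence on $t$, and to control arbitrary channels with two separable states. Complete proofs are in the Appendix.

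## II. Main results on unitary learning

### A. The minimum training dataset problem with imperfect training

Let $N=2^n$, let $\|\cdot\|_p$ be the Schatten $p$-norm, and let $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. A *model* is any quantum channel $\mathcal V$ on $n$ qubits. For a dataset $\mathcal D=\{(\rho_j,U\rho_jU^\dagger)\}_{j=1}^t$, the *empirical risk* and the *quantum risk* are
$$\hat R_U(\mathcal V)=\frac1t\sum_{j=1}^tT\big(U\rho_jU^\dagger,\mathcal V(\rho_j)\big)^2,\qquad R_U(\mathcal V)=\int T\big(U\psi U^\dagger,\mathcal V(\psi)\big)^2\,d\psi ,$$
where $\psi=|\psi\rangle\langle\psi|$ is Haar distributed. For a unitary model $V$, we recover the formula used in Refs. [1, 4]:
$$R_U(V)=\frac{N^2-|\operatorname{Tr}U^\dagger V|^2}{N(N+1)}.\tag{1}$$
Both risks depend only on the relative channel $\Phi=U^\dagger\mathcal V(\cdot)U$, so we specify a dataset by its inputs. As in Ref. [4], the size counts the listed states, not the copies consumed in training.

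The best guarantee available from $t$ states at training error $\varepsilon$ is
$$R^*(n,t,\varepsilon)=\inf_{|\mathcal D|\le t}\ \sup_{\mathcal V:\ \hat R_U(\mathcal V)\le\varepsilon}R_U(\mathcal V).$$
The main theorem of Ref. [4] says that, for unitary models and $\varepsilon=0$, this quantity vanishes exactly when $t\ge2$. Define
$$g(n,t,\varepsilon)=\varepsilon+\min\Big\{\sqrt{\frac\varepsilon t},\ \frac{N\varepsilon}t\Big\}.$$

**Theorem 1 (Optimal quantum risk).** *There is a universal constant $C$ such that, for all $n\ge1$, $t\ge2$, and $0\le\varepsilon\le1$,*
$$\tfrac1{14}\,g(n,t,\varepsilon)\le R^*(n,t,\varepsilon)\le C\,g(n,t,\varepsilon).$$
*The lower bound holds even if only unitary models are allowed. The upper bound is achieved by input states that depend only on $n$ and $t$.*

For $t\ge N$, the optimal risk has order $\varepsilon$. For $2\le t\le N$, there are three regimes.

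| Training error | Order of $R^*$ |
|---|---|
| $0\le\varepsilon\le t/N^2$ | $N\varepsilon/t$ |
| $t/N^2\le\varepsilon\le1/t$ | $\sqrt{\varepsilon/t}$ |
| $1/t\le\varepsilon\le1$ | $\varepsilon$ |

The theorem combines Propositions 2, 4, and 5 below.

### B. Limits on general datasets and on product states

We begin with an obstruction that applies to every choice of inputs.

**Proposition 2 (Lower bound on the quantum risk).** *For every dataset of size $t\ge1$ and every $\varepsilon\in[0,1]$, some unitary model $V$ has $\hat R_U(V)\le\varepsilon$ and*
$$R_U(V)\ge\max\Big\{\frac23\varepsilon,\ \frac1{12}\min\Big\{\sqrt{\frac\varepsilon t},\frac{N\varepsilon}t\Big\}\Big\}.$$

For the second term, we place a phase error on a subspace that avoids the leading eigenvectors of all the inputs. A sign error on a suitable subspace of relative dimension $p$ has risk of order $p$, but empirical risk only $O(tp^2)$.

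A dataset that suffices under perfect training can be far worse than this bound. Consider the dataset $\mathcal D_1$ of Ref. [4]. It consists of $|+\rangle^{\otimes n}$ and the $n$ states with one qubit in $|0\rangle$ and the others maximally mixed. Take
$$U^\dagger V=\sigma_1^z\,(I-2|w\rangle\langle w|),\qquad |w\rangle=|1\rangle|+\rangle^{\otimes(n-1)}.$$
This unitary fixes $|+\rangle^{\otimes n}$ and has trace $2$. Each remaining input $\rho_j$ commutes with $\sigma_1^z$, so it moves by at most $2\|\rho_j\|_\infty=4/N$ in trace distance. Thus $\hat R_U(V)\le16/4^n$, while $R_U(V)\to1$.

Choosing other product states cannot remove the dependence on $n$.

**Proposition 3.** *For each $n$, let a dataset consist of $2^{o(n)}$ tensor products of single-qubit states, pure or mixed. Then there are unitary models $V_n$ with $\hat R_U(V_n)\to0$ and $R_U(V_n)\to1$.*

### C. Efficient training dataset with two separable states

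Classical correlations between the qubits are enough to overcome Proposition 3. Let $|u_0\rangle,|u_1\rangle$ be orthonormal eigenvectors of $\sigma^x+\sigma^y+\sigma^z$. For $z\in\{0,1\}^m$, put $|u_z\rangle=|u_{z_1}\rangle\cdots|u_{z_m}\rangle$ and
$$a(z)=z_1+2\Big(\sum_{i<m}z_iz_{i+1}\bmod2\Big),\qquad b(z)=\sum_iz_i\bmod3 .$$
Define the $m$-qubit operators
$$A=\sum_za(z)\,|z\rangle\langle z|,\qquad B=\sum_zb(z)\,|u_z\rangle\langle u_z|.\tag{2}$$
Now take $m=n-1$, with $A=B=0$ if $n=1$, and set
$$G=|0\rangle\langle0|\otimes A+|1\rangle\langle1|\otimes B+2|+\rangle\langle+|\otimes I,\qquad S=\big(|0\rangle\langle0|+4|1\rangle\langle1|\big)\otimes I .$$
The dataset $\mathcal D_\star$ has the two inputs $G/\operatorname{Tr}G$ and $S/\operatorname{Tr}S$.

The second input is a product state. To prepare the first, draw $z$ uniformly and select uniformly one of
$$|0\rangle|z\rangle,\qquad|1\rangle|u_z\rangle,\qquad|+\rangle|z\rangle.$$
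Accept the selection with probability $a(z)/3$, $b(z)/3$, or $2/3$, respectively, and otherwise draw again. Each trial succeeds with probability at least $2/9$. Preparation therefore takes $O(n)$ expected classical operations and one layer of single-qubit gates.

**Proposition 4.** *If a channel $\mathcal V$ has $\hat R_U(\mathcal V)\le\varepsilon\le1$ on $\mathcal D_\star$, then*
$$R_U(\mathcal V)\le C_1\min\{\sqrt\varepsilon,\ N\varepsilon\},\qquad 1-\int\operatorname{Tr}\big[U\psi U^\dagger\,\mathcal V(\psi)\big]\,d\psi\le C_1\sqrt\varepsilon,$$
*where $C_1$ is a universal constant.*

The proof first shows that an operator which nearly commutes with $A$ and $B$ is close to a scalar. It then converts training errors into commutator bounds for the Kraus operators of $\Phi$. The first qubit makes this conversion possible without assuming that $\Phi$ is unital.

### D. Minimum size of datasets with imperfect training

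Larger datasets improve the guarantee at the full rate allowed by Proposition 2.

**Proposition 5.** *There are universal constants $t_0$ and $C_2$ with the following property. For all $n\ge1$ and $t\ge t_0$, there is a dataset of at most $t$ states, each of rank at most $\lceil t_0N/t\rceil$, on which every channel $\mathcal V$ satisfies*
$$R_U(\mathcal V)\le C_2\,g\big(n,t,\hat R_U(\mathcal V)\big).$$

We cut the eigenspaces of $A$ and $B$ into small pieces and take a constant number of randomly rotated copies. The spectral gap ensures that an error has a large Hilbert–Schmidt norm on these pieces. The rotations prevent that norm from concentrating in a few singular values. Together, these properties force a large trace norm.

We can now answer the question in the Introduction. Let $t_{\min}(n,\varepsilon,\eta)$ be the least size of a dataset on which empirical risk at most $\varepsilon$ implies quantum risk at most $\eta$.

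**Corollary 6.** *If $0<\eta<2/3$ and $0\le\varepsilon\le\eta/(2C)$, then*
$$t_{\min}(n,\varepsilon,\eta)=\Theta\Big(1+\min\Big\{\frac\varepsilon{\eta^2},\ \frac{2^n\varepsilon}\eta\Big\}\Big)$$
*with universal constants. If $3\eta/2<\varepsilon\le1$, no dataset suffices.*

In particular, two states suffice when $\varepsilon$ is a small constant times $\eta^2$. On the other hand, Proposition 2 shows that a linear guarantee $R_U\le c\hat R_U$ for all models requires $t\ge2^n/(12c)$, even with mixed states.

**Remark 1.** For $t\le N$, the rank in Proposition 5 is optimal up to a constant. Suppose that the inputs have rank at most $r$, with $tr\le N/2$. A sign flip on an $N/2$-dimensional subspace orthogonal to their supports then has empirical risk $0$ and quantum risk $N/(N+1)$.

**Remark 2.** Several tools in the proofs come from earlier work. Constant-depth quantum expanders were constructed in Refs. [14, 15] from Kassabov's generators [16]. Lemma S2 is a direct variant in which both eigenbases are product bases. Its proof adapts the partition argument for relative property (T) of Burger, Shalom, and Kassabov [16, 17]. Lemma S4 adapts the variational method of Lesniewski and Ruskai for monotone metrics [18]. The use of a few random rotations to spread out a norm is familiar from metric uncertainty relations [19]. The Kraus-operator estimate in Eq. (S10) is the analog for projections of an argument in Ref. [9].

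## III. Applications

For a unitary model, let $d(U,V)=\min_\theta\|U-e^{i\theta}V\|_2/\sqrt N$. Since $d^2=2-2|\operatorname{Tr}U^\dagger V|/N$, Eq. (1) gives
$$\tfrac13\,d(U,V)^2\le R_U(V)\le d(U,V)^2.\tag{3}$$

### A. Applications to Hamiltonian simulation

Let $U$ be one time step of a Hamiltonian evolution, and suppose that a circuit $V$ has empirical risk at most $\varepsilon$ on $\mathcal D_\star$. Telescoping gives $d(U^q,V^q)\le q\,d(U,V)$. Hence
$$R_{U^q}(V^q)\le3C_1q^2\sqrt\varepsilon .$$
The training accuracy sufficient for $q$ steps is therefore independent of the system size. If the circuit is noisy, Proposition 4 still bounds the average infidelity of the implemented step.

### B. Applications to oracle compiling

An algorithm may query an oracle on atypical states, so a compiled oracle should be accurate in operator norm. For $2\le t\le N$, Theorem 1 and Eq. (3) provide a dataset on which $\hat R_U(V)\le\varepsilon$ implies
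$$\min_\theta\|U-e^{i\theta}V\|_\infty=O\big(N\sqrt{\varepsilon/t}\big).$$
Replacing $q$ uncontrolled queries to $U$ by $V$ then changes any outcome probability by $O(qN\sqrt{\varepsilon/t})$.

The operator-norm bound is optimal. For any dataset of size $t$, the model in Eq. (S3) with $k=1$ and $u=\min\{1,N^2\varepsilon/(16t)\}$ has empirical risk at most $\varepsilon$ and operator-norm error at least $\sqrt u$. Thus a small dataset needs exponentially accurate training to give a worst-case guarantee.

## IV. Concluding remarks

We have determined, up to universal constants, how dataset size, training error, and prediction error are related in unitary learning. The minimum size of two survives imperfect training and arbitrary noise in the model, and it is attained without entanglement. Additional states relax the required training accuracy at the rate given in Corollary 6.

The constants in our upper bounds are large, and we have not optimized them. The datasets of Proposition 5 come from a probabilistic argument. We leave open whether the optimal rate can be reached for every $t$ by efficiently preparable states, or by separable ones.

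## Appendix: Proofs of the main results

We write $x\lesssim y$ if $x\le cy$ for a universal constant $c$. The two risks are abbreviated to $R$ and $\hat R$. For a unitary model, put $W=U^\dagger V$. The trace distance on an input $\rho$ is then $\frac12\|[W,\rho]\|_1$.

For a general model, let $K_i$ be Kraus operators of $\Phi$, and put $\Delta=\Phi-\mathrm{id}$. Write $K_i=\kappa_iI+X_i$ with $\operatorname{Tr}X_i=0$, and define
$$X=\sum_i\bar\kappa_iX_i,\qquad\Psi(\cdot)=\sum_iX_i(\cdot)X_i^\dagger,\qquad M=\sum_iX_i^\dagger X_i,\qquad\delta=\frac{\operatorname{Tr}M}N .$$
Note that $X$ is traceless and that $\|\Psi(H)\|_1=\operatorname{Tr}MH$ for $H\ge0$.

**Lemma S1.** *The average infidelity $1-\int\operatorname{Tr}[\psi\Phi(\psi)]\,d\psi$ equals $N\delta/(N+1)$. Moreover, $\|X\|_\infty\le2$, $\|X\|_2^2\le N\delta$, and*
$$\Delta(H)=[X,H]-HM+\Psi(H)\quad\text{for every }H,\tag{S1}$$
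$$R\le\frac2N\|X\|_2^2+3\delta^2.\tag{S2}$$

*Proof.* Taking the trace of $\sum_iK_i^\dagger K_i=I$ gives $\sum_i|\kappa_i|^2=1-\delta$. The same operator identity then gives $X+X^\dagger=\delta I-M$. Expanding the Kraus form yields
$$\Delta(H)=XH+HX^\dagger+\Psi(H)-\delta H,$$
and Eq. (S1) follows.

By Cauchy–Schwarz, $\|X\|_2^2\le N\delta$ and $\|\sum_i\bar\kappa_iK_i\|_\infty\le1$. Since $X=\sum_i\bar\kappa_iK_i-(1-\delta)I$, we obtain $\|X\|_\infty\le2$.

The Haar second moment is
$$\int|\langle\psi|Y|\psi\rangle|^2d\psi=\frac{|\operatorname{Tr}Y|^2+\|Y\|_2^2}{N(N+1)}.$$
Summing over $Y=K_i$ gives the infidelity. Taking $Y=M$ gives $\int\langle\psi|M|\psi\rangle^2d\psi\le2\delta^2$.

Finally, the expansion of $\Delta$ shows that
$$T(\Phi(\psi),\psi)\le\|X|\psi\rangle\|+\tfrac12\big(\langle\psi|M|\psi\rangle+\delta\big).$$
The square of the right side is at most $2\|X|\psi\rangle\|^2+\langle\psi|M|\psi\rangle^2+\delta^2$. Integration proves Eq. (S2). ∎

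### 1. Lower bounds

**Proof of Proposition 2.** First take $W=e^{i\theta\sigma_1^z}$ with $\sin^2\theta=\varepsilon$. Every state moves by at most $|\sin\theta|$, so $\hat R\le\varepsilon$. By Eq. (1), $R=N\varepsilon/(N+1)\ge2\varepsilon/3$.

For the second bound, let $s=\lfloor N/(2t)\rfloor$ and choose $s$ leading eigenvectors of each $\rho_j$. The remaining eigenvalues are at most $1/(s+1)\le2t/N$. The orthogonal complement $\mathcal K$ of all the chosen vectors has dimension at least $N/2$.

Fix an integer $1\le k\le N/2$. Compress $\bar\rho=\frac1t\sum_j\rho_j$ to $\mathcal K$, and let $\Pi$ project onto $k$ eigenvectors of the compression with the smallest eigenvalues. Then $\operatorname{Tr}\Pi\bar\rho\le2k/N$, and
$$\|\Pi\rho_j\|_1^2\le k\operatorname{Tr}\Pi\rho_j^2\le\frac{2tk}N\operatorname{Tr}\Pi\rho_j .$$
Take $W=I+(e^{i\theta}-1)\Pi$, and put $u=\sin^2(\theta/2)$ and $p=k/N$. We have $\frac12\|[W,\rho_j]\|_1\le2\sqrt u\,\|\Pi\rho_j\|_1$. Therefore
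$$\hat R\le16\,tp^2u,\qquad R=\frac N{N+1}\,4p(1-p)u\ge\frac43\,pu.\tag{S3}$$

Let $y=\frac14\sqrt{\varepsilon/t}$. If $Ny\ge1$, choose $k=\lfloor Ny\rfloor$ and $u=1$. Then $y/2\le p\le y$, so $\hat R\le\varepsilon$ and $R\ge\frac16\sqrt{\varepsilon/t}$. If $Ny<1$, choose $k=1$ and $u=N^2y^2$. Then $\hat R\le\varepsilon$ and $R\ge N\varepsilon/(12t)$. ∎

**Proof of Proposition 3.** Let $b_{j,i}$ be the length of the Bloch vector of qubit $i$ in $\rho_j$, and put $w_j=\sum_ib_{j,i}^2$. A qubit state $\omega$ with Bloch length $b$ satisfies
$$\operatorname{Tr}\omega^2=\frac{1+b^2}2,\qquad(\operatorname{Tr}\sqrt\omega)^2=1+\sqrt{1-b^2}\le2e^{-b^2/4}.$$
Thus $\operatorname{Tr}\rho_j^2\le e^{w_j}/N$ and $\operatorname{Tr}\sqrt{\rho_j}\le\sqrt N\,e^{-w_j/8}$. Let $\Pi_j$ be the spectral projection of $\rho_j$ for eigenvalues above $1/N$. The second estimate gives
$$\operatorname{Tr}\Pi_j\le Ne^{-w_j/8},\qquad\operatorname{Tr}(I-\Pi_j)\rho_j\le e^{-w_j/8}.$$

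Fix an integer $h\ge2$. Among the values $\Lambda=24^l\ln(th)$ with $0\le l<h$, choose one for which at most $t/h$ indices satisfy $\Lambda<w_j\le24\Lambda$. Note that $e^{-\Lambda}\le1/(th)$. Call $j$ *light* if $w_j\le\Lambda$, and *heavy* if $w_j>24\Lambda$. By averaging, some qubit $i$ satisfies
$$\frac1t\sum_{j\text{ light}}b_{j,i}^2\le\frac\Lambda n.$$

Let $\Pi$ project onto the span of the ranges of $\Pi_j$ and $\sigma_i^z\Pi_j$ over all heavy $j$. It commutes with $\sigma_i^z$, and $\operatorname{Tr}\Pi\le2tNe^{-3\Lambda}\le2Ne^{-2\Lambda}$. Hence
$$W=\Pi+\sigma_i^z(I-\Pi)$$
is unitary, with $|\operatorname{Tr}W|\le2\operatorname{Tr}\Pi\le4N/h^2$.

If $Y$ is Hermitian, supported on a projection $Q$, and has $\|Y\|_\infty\le2$, then
$$\tfrac12\|[Y,\rho]\|_1\le2\|Q\rho\|_1\le2\sqrt{\operatorname{Tr}Q\rho}.$$
Taking $Y=W-I$ and $Q=I-\Pi$ shows that a heavy state moves by at most $2e^{-3\Lambda/2}\le2h^{-3/2}$. For a light state, Cauchy–Schwarz gives $\operatorname{Tr}\Pi\rho_j\le\sqrt{2e^{-\Lambda}}\le\sqrt{2/h}$. Taking $Y=W-\sigma_i^z$ and $Q=\Pi$ shows that it moves by at most $b_{j,i}+2(2/h)^{1/4}$. The other states contribute at most $1/h$ to $\hat R$. Consequently,
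$$\hat R\lesssim h^{-1/2}+\frac{24^h\ln(th)}n .$$
Since $\ln t=o(n)$, we can let $h\to\infty$ slowly enough that $\hat R\to0$. Equation (1) then gives $R\to1$. ∎

### 2. Two separable states

Let $A_0,\dots,A_3$ and $B_0,B_1,B_2$ be the spectral projections of the operators in Eq. (2), indexed by eigenvalue. Some of them vanish for small $m$. Put $\gamma=1/70$.

**Lemma S2.** *For every $m\ge1$ and every traceless $m$-qubit operator $Y$,*
$$\gamma\|Y\|_2^2\le\sum_a\|(I-A_a)YA_a\|_2^2+\sum_b\|(I-B_b)YB_b\|_2^2\le\|[Y,A]\|_2^2+\|[Y,B]\|_2^2 .$$

*Proof.* The second inequality follows from $\|[Y,A]\|_2^2=\sum_{a,a'}(a-a')^2\|A_{a'}YA_a\|_2^2$ and the same formula for $B$.

For the first, work in the Hilbert–Schmidt space of traceless operators. The maps $\mathcal E_A(Y)=\sum_aA_aYA_a$ and $\mathcal E_B(Y)=\sum_bB_bYB_b$ are orthogonal projections on this space. The middle expression in the lemma equals $\langle Y,(2-\mathcal E_A-\mathcal E_B)Y\rangle$.

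Say that a nonidentity Pauli string has type $x$, $y$, or $z$ according to its leftmost nonidentity factor. Let $\pi$ be the orthogonal projection onto the span of the strings of type $z$.

Let $v$ be a unit vector in the range of $\mathcal E_B$. It commutes with $\sum_be^{2\pi ib/3}B_b=f^{\otimes m}$, where $f=|u_0\rangle\langle u_0|+e^{2\pi i/3}|u_1\rangle\langle u_1|$. The gate $f$ rotates the Bloch sphere by a third of a turn about $(1,1,1)$, so it permutes the three Pauli matrices cyclically. The three types therefore have equal weight in $v$, and $\|\pi v\|_2^2=1/3$.

Let $w$ be a unit vector in the range of $\mathcal E_A$. It commutes with $\sigma_1^z$ and with $\Gamma=\prod_{i<m}\mathrm{CZ}_{i,i+1}$, since both are functions of $A$. Because $w$ commutes with $\sigma_1^z$, every string of type $x$ or $y$ occurring in $w$ starts at a position $i\ge2$.

Conjugation by $\Gamma$ fixes every $\sigma_l^z$, and multiplies $\sigma_l^x$ and $\sigma_l^y$ by $\sigma^z$ on the neighbors of $l$. It therefore sends such a string, up to sign, to a string of type $z$ that starts at position $i-1$. This map is injective, and corresponding coefficients of $w$ have equal modulus. Hence $p:=\|\pi w\|_2^2\ge1/2$.

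It follows that
$$|\langle w,v\rangle|\le\sqrt{\frac p3}+\sqrt{\frac{2(1-p)}3}\le\frac{1+\sqrt2}{\sqrt6}<1-\gamma,$$
because the middle expression decreases for $p\ge1/3$. Thus $\|\mathcal E_A\mathcal E_B\|\le1-\gamma$. Any two orthogonal projections satisfy $\|\mathcal E_A+\mathcal E_B\|\le1+\|\mathcal E_A\mathcal E_B\|$, which completes the proof. ∎

On $n$ qubits, define
$$E=|0\rangle\langle1|\otimes I,\qquad D=|0\rangle\langle0|\otimes(I+A)+\tfrac14|1\rangle\langle1|\otimes(I+B).$$
We have $\|D\|_\infty\le4$, $\|S\|_\infty=4$, and $\|G\|_\infty\le5$.

**Lemma S3.** *Every traceless $n$-qubit operator $Y$ satisfies*
$$\|Y\|_2\lesssim\|[Y,D]\|_2+\|[Y,E]\|_2+\|[Y,E^\dagger]\|_2\lesssim\|[Y,G]\|_2+\|[Y,S]\|_2 .$$

*Proof.* Write $Y$ in blocks $Y_{ab}$ with respect to the first qubit, and set $Y'=I\otimes Y_{00}$. Direct multiplication gives
$$\|[Y,E]\|_2^2+\|[Y,E^\dagger]\|_2^2=2\big(\|Y_{01}\|_2^2+\|Y_{10}\|_2^2+\|Y_{00}-Y_{11}\|_2^2\big)=2\|Y-Y'\|_2^2 .$$
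Choose $c$ so that $Y_{00}-cI$ is traceless. By Lemma S2,
$$\|[Y',D]\|_2^2=\|[Y_{00},A]\|_2^2+\tfrac1{16}\|[Y_{00},B]\|_2^2\ge\tfrac\gamma{32}\|Y'-cI\|_2^2 .$$
For $n=1$ this holds trivially, since $Y'=cI$. The first claim now follows from
$$\|Y\|_2\le\|Y-cI\|_2\le\|Y-Y'\|_2+\|Y'-cI\|_2,\qquad\|[Y',D]\|_2\le\|[Y,D]\|_2+8\|Y-Y'\|_2 .$$

For the second claim, put $S_0=(4I-S)/3$ and $S_1=(S-I)/3$. Then
$$E=S_0GS_1,\qquad E^\dagger=S_1GS_0,\qquad D=S_0GS_0+\tfrac14S_1GS_1 .$$
Apply the Leibniz rule for commutators, using that every factor has operator norm at most $5$. ∎

**Lemma S4.** *Let $\mathcal Q(L)=\sum_i\|[L,K_i]S^{1/2}\|_2^2$. If $0\le s\le1$ and $sLS+(1-s)SL=G$, then*
$$s\mathcal Q(L)+(1-s)\mathcal Q(L^\dagger)=\operatorname{Tr}\big[(sL^\dagger L+(1-s)LL^\dagger)\Delta(S)\big]-2\operatorname{Re}\operatorname{Tr}[L^\dagger\Delta(G)].$$

*Proof.* Expanding the squares and using $\sum_iK_i^\dagger K_i=I$, we find
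$$\begin{aligned}\mathcal Q(L)&=\operatorname{Tr}[L^\dagger L\,\Phi(S)]+\operatorname{Tr}[L^\dagger LS]-2\operatorname{Re}\operatorname{Tr}[L^\dagger\Phi(LS)]\\&=\operatorname{Tr}[L^\dagger L\,\Delta(S)]-2\operatorname{Re}\operatorname{Tr}[L^\dagger\Delta(LS)].\end{aligned}$$
Replace $L$ by $L^\dagger$ and take the complex conjugate of the last trace. Since $\Delta$ preserves adjoints, this gives
$$\mathcal Q(L^\dagger)=\operatorname{Tr}[LL^\dagger\Delta(S)]-2\operatorname{Re}\operatorname{Tr}[L^\dagger\Delta(SL)].$$
Add the two identities with weights $s$ and $1-s$. ∎

**Proof of Proposition 4.** Each input moves by at most $\sqrt{2\varepsilon}$ in trace distance. Since $\operatorname{Tr}G\le7N/2$ and $\operatorname{Tr}S=5N/2$,
$$\|\Delta(G)\|_1\le10N\sqrt\varepsilon,\qquad\|\Delta(S)\|_1\le10N\sqrt\varepsilon.\tag{S4}$$
For $0\le s\le1$, the operator
$$L_s=D+\frac E{1+3s}+\frac{E^\dagger}{4-3s}$$
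satisfies $sL_sS+(1-s)SL_s=G$ and $\|L_s\|_\infty\le5$. Since $S\ge I$ and $\mathcal Q\ge0$, Lemma S4 gives
$$s\sum_i\|[X_i,L_s]\|_2^2\le25\|\Delta(S)\|_1+10\|\Delta(G)\|_1\le350N\sqrt\varepsilon.\tag{S5}$$

We use $s=\frac13,\frac23,1$. The relations
$$L_{1/3}-L_{2/3}=\tfrac16(E-E^\dagger),\qquad L_1-L_{2/3}=-\tfrac1{12}E+\tfrac12E^\dagger$$
show that $E$, $E^\dagger$, and hence $D$ are linear combinations of these three operators, with coefficients independent of $n$. Apply Lemma S3 to each $X_i$, square, and sum. By Eq. (S5),
$$N\delta=\sum_i\|X_i\|_2^2\lesssim N\sqrt\varepsilon .$$
Lemma S1 now gives the infidelity bound, as well as $\|X\|_2^2/N\lesssim\sqrt\varepsilon$.

For $H\in\{G,S\}$, Eqs. (S1) and (S4) give
$$\|[X,H]\|_2\le\|[X,H]\|_1\le\|\Delta(H)\|_1+10N\delta\lesssim N\sqrt\varepsilon .$$
Lemma S3 therefore also gives $\|X\|_2^2/N\lesssim N\varepsilon$. Insert the two bounds on $X$ into Eq. (S2), and use $\delta^2\lesssim\varepsilon\le\min\{\sqrt\varepsilon,N\varepsilon\}$. ∎

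### 3. Datasets of arbitrary size

Take $m=n$ in Lemma S2, and fix an integer $1\le r\le N$. Split each of the seven projections, of rank $d$ say, into $\lceil d/r\rceil$ mutually orthogonal nonzero projections of rank at most $r$. This produces two resolutions of the identity. Their total number of members lies between $2N/r$ and $2N/r+7\le9N/r$.

Conjugate this family by each of $\nu$ unitaries $O_1,\dots,O_\nu$. List the resulting projections as $P_j=O_{l(j)}P_j^0O_{l(j)}^\dagger$ for $1\le j\le J$, where $P_j^0$ is the unrotated projection. Then
$$\frac{2\nu N}r\le J\le\frac{9\nu N}r,\qquad\sum_jP_j=2\nu I.\tag{S6}$$
For a resolution of the identity, $\sum_P\|(I-P)YP\|_2^2=\|Y\|_2^2-\sum_P\|PYP\|_2^2$, and this quantity cannot decrease under refinement. So, for every choice of the $O_l$, Lemma S2 gives
$$\sum_j\|(I-P_j)YP_j\|_2^2\ge\gamma\nu\|Y\|_2^2\qquad\text{whenever }\operatorname{Tr}Y=0.\tag{S7}$$

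We choose the rotations using a standard estimate. Its short proof follows Ref. [20].

**Lemma S5.** *If $O$ is a Haar-random $N\times N$ unitary, then $\mathbb E\,e^{\operatorname{Re}\operatorname{Tr}OZ}\le e^{\|Z\|_2^2/(2N)}$ for every matrix $Z$.*

*Proof.* Let $\Xi$ have independent complex Gaussian entries of mean $0$ and variance $1$. By unitary invariance, in the polar decomposition $\Xi=O|\Xi|$ the factor $O$ is Haar distributed and independent of $|\Xi|$. Also $\mathbb E|\Xi|=\mu I$ for some $\mu>0$.

The moments $\mu_p=N^{-1}\mathbb E\operatorname{Tr}|\Xi|^p$ satisfy $\mu_1=\mu$, $\mu_2=N$, and $\mu_4=2N^2$. Hölder's inequality gives $\mu^2\ge\mu_2^3/\mu_4=N/2$. By Jensen's inequality conditional on $O$,
$$\mathbb E\,e^{\operatorname{Re}\operatorname{Tr}OZ}\le\mathbb E\,e^{\operatorname{Re}\operatorname{Tr}(\Xi Z)/\mu}=e^{\|Z\|_2^2/(4\mu^2)}\le e^{\|Z\|_2^2/(2N)}.\qquad∎$$

**Lemma S6.** *There are universal constants $\nu\in\mathbb N$ and $\alpha\in(0,\frac12)$ such that, for all $n$ and $r$, the $O_l$ can be chosen with the following property. For every integer $1\le k\le r$, every projection $\Pi$ of rank $k$, and all projections $Q_j\le P_j$ with $\sum_j\operatorname{rank}Q_j\le\alpha kJ$,*
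$$\sum_j\operatorname{Tr}\Pi Q_j\le\tfrac12\gamma\nu k.\tag{S8}$$

*Proof.* Choose the $O_l$ independently from the Haar measure. Fix $k$, put $\ell=\alpha kJ$, and fix nonnegative integers $k_j$ with $\sum_jk_j\le\ell$. Consider the real trilinear form
$$\beta(Y,F,H)=\operatorname{Re}\sum_j\operatorname{Tr}\big[H_j^\dagger Y^\dagger O_{l(j)}F_j\big]$$
on the unit balls of three normed spaces:

- $Y\in\mathbb C^{N\times k}$, with norm $\|Y\|_\infty$.
- $F=(F_j)$, where $F_j\in\mathbb C^{N\times k_j}$ and $P_j^0F_j=F_j$, with norm $\max_j\|F_j\|_\infty$.
- $H=(H_j)$, where $H_j\in\mathbb C^{k\times k_j}$, with norm $(\sum_j\|H_j\|_2^2)^{1/2}$.

Suppose that $\Pi$ and the $Q_j$ have ranks $k$ and $k_j$. Take $Y$ and $O_{l(j)}F_j$ to be isometries onto their ranges. The maximum of $\beta$ over $H$ is then $(\sum_j\operatorname{Tr}\Pi Q_j)^{1/2}$. It therefore suffices to show that $\sup\beta\le\sqrt{\gamma\nu k/2}$.

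*Nets.* The three spaces do not depend on the $O_l$. By Eq. (S6), their real dimensions sum to at most
$$2Nk+2r\ell+2k\ell\le(2+36\alpha\nu)Nk .$$
The unit ball of a $d$-dimensional real normed space contains a $\frac16$-net of at most $13^d$ points. Fix such a net in each ball. Replacing the three arguments in turn by net points changes $\beta$ by at most $\frac12\sup\beta$. Thus $\sup\beta$ is at most twice the maximum over the nets.

*One triple.* For fixed arguments, $\beta=\sum_l\operatorname{Re}\operatorname{Tr}O_lZ_l$, where
$$Z_l=\sum_{j:\,l(j)=l}F_jH_j^\dagger Y^\dagger .$$
The $j$th summand has Hilbert–Schmidt norm at most $\|H_j\|_2$. Summands belonging to the same resolution of the identity have orthogonal ranges. There are two resolutions for each $l$, so $\sum_l\|Z_l\|_2^2\le2$. Lemma S5 and independence give $\mathbb Ee^{\lambda\beta}\le e^{\lambda^2/N}$ for all real $\lambda$. Markov's inequality, optimized over $\lambda$, yields
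$$\Pr\Big[\beta>\sqrt{\gamma\nu k/8}\,\Big]\le e^{-\gamma\nu Nk/32}.$$

*Union bound.* Since $J\le9\nu N$, the number of admissible tuples $(k_j)$ is at most
$$\sum_{k_1,\dots,k_J\ge0}\alpha^{\sum_jk_j-\ell}=\alpha^{-\ell}(1-\alpha)^{-J}\le\exp\big[9\nu Nk\,\alpha\,(\ln(1/\alpha)+2)\big].$$
Put $\phi(\alpha)=\alpha\,(36\ln13+9\ln(1/\alpha)+18)$. The probability that the claim fails for a given $k$ is at most
$$\exp\big[Nk\,(2\ln13+\nu\phi(\alpha)-\gamma\nu/32)\big].$$
Choose $\alpha$ so small that $\phi(\alpha)\le\gamma/64$. Then choose $\nu$ with $\gamma\nu/64\ge2\ln13+1$. The total failure probability is at most $\sum_{k\ge1}e^{-Nk}<1$. ∎

Fix these constants and unitaries from now on.

**Lemma S7.** *Let $Y\ne0$ be traceless, and put $k=\min\{r,\lfloor\|Y\|_2^2/\|Y\|_\infty^2\rfloor\}$. Then*
$$\Big(\sum_j\|(I-P_j)YP_j\|_1\Big)^2\ge\alpha\gamma\nu^2\,\frac{kN}r\,\|Y\|_2^2 .$$

*Proof.* Put $Y_j=(I-P_j)YP_j$ and $\ell=\alpha kJ$. List the nonzero singular values of all the $Y_j$ together as $s_1\ge s_2\ge\cdots$, and let $\Sigma$ be their sum. Let $Q_j$ project onto those right singular vectors of $Y_j$ whose singular values have index $i\le\ell$ in this list. Then $Q_j\le P_j$ and $\sum_j\operatorname{rank}Q_j\le\ell$.

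The operator $\omega=kY^\dagger Y/\|Y\|_2^2$ satisfies $0\le\omega\le I$ and has integer trace $k\ge1$. It is therefore a convex combination of projections of rank $k$. By Eq. (S8),
$$\sum_{i\le\ell}s_i^2=\sum_j\|Y_jQ_j\|_2^2\le\sum_j\|YQ_j\|_2^2=\frac{\|Y\|_2^2}k\sum_j\operatorname{Tr}\omega Q_j\le\tfrac12\gamma\nu\|Y\|_2^2 .$$
For $i>\ell$, we have $s_i\le\Sigma/i\le\Sigma/\ell$. Combining these estimates with Eq. (S7) gives
$$\tfrac12\gamma\nu\|Y\|_2^2\le\sum_{i>\ell}s_i^2\le\frac{\Sigma^2}\ell .$$
The claim follows because $\ell\ge2\alpha\nu kN/r$ by Eq. (S6). ∎

**Proof of Proposition 5.** Set $t_0=9\nu$ and $r=\lceil t_0N/t\rceil\le N$. Take the inputs $\rho_j=P_j/\operatorname{Tr}P_j$. By Eq. (S6), there are $J\le t$ of them.

Let $\varepsilon$ be the empirical risk of a model on these $J$ states. Cauchy–Schwarz gives
$$\sum_j\|\Delta(P_j)\|_1\le2rJ\sqrt\varepsilon\le18\nu N\sqrt\varepsilon.\tag{S9}$$
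Apply Eq. (S7) to each $X_i$. Since $(I-P_j)X_iP_j=(I-P_j)K_iP_j$, we obtain
$$\gamma\nu N\delta\le\sum_{i,j}\|(I-P_j)K_iP_j\|_2^2=\sum_j\operatorname{Tr}\big[(I-P_j)\Delta(P_j)\big]\le18\nu N\sqrt\varepsilon.\tag{S10}$$
Hence $\delta\lesssim\sqrt\varepsilon$.

It remains to bound $x=\|X\|_2^2/N$, and we may assume $X\ne0$. By Eq. (S1),
$$(I-P_j)XP_j=(I-P_j)\big(\Delta(P_j)-\Psi(P_j)\big)P_j .$$
Also $\sum_j\|\Psi(P_j)\|_1=\sum_j\operatorname{Tr}MP_j=2\nu N\delta$. Together with Eq. (S9), this gives
$$\sum_j\|(I-P_j)XP_j\|_1\lesssim N\sqrt\varepsilon .$$
Lemma S7, applied to $Y=X$, now yields $kx\lesssim r\varepsilon$.

If $k=r$, then $x\lesssim\varepsilon$.

If $k<r$, then $r\ge2$, and so $r\le2t_0N/t$. In this case $k=\lfloor Nx/\|X\|_\infty^2\rfloor\ge\max\{1,Nx/8\}$, because $\|X\|_\infty\le2$. These two lower bounds on $k$ give
$$x\lesssim\frac{N\varepsilon}t\qquad\text{and}\qquad x^2\lesssim\frac\varepsilon t .$$

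In either case $x\lesssim g(n,t,\varepsilon)$. Equation (S2) gives $R\le2x+3\delta^2\lesssim g(n,t,\varepsilon)$. ∎

**Proof of Theorem 1.** For $a,b\ge0$, we have $\max\{2a/3,b/12\}\ge(a+b)/14$. Since $g$ is nonincreasing in $t$, Proposition 2 gives the lower bound for every dataset of size at most $t$.

For $t\ge t_0$, the upper bound follows from Proposition 5, since $g$ is increasing in $\varepsilon$. For $2\le t<t_0$, use Proposition 4 and the inequality $\min\{\sqrt\varepsilon,N\varepsilon\}\le t_0\,g(n,t,\varepsilon)$. ∎

**Proof of Corollary 6.** Suppose that $\varepsilon\le\eta/(2C)$. Theorem 1 guarantees risk at most $\eta$ whenever
$$t\ge\max\big\{2,\ \min\{4C^2\varepsilon/\eta^2,\ 2CN\varepsilon/\eta\}\big\}.$$
Conversely, Proposition 2 shows that any dataset with this guarantee must satisfy
$$t\ge\min\Big\{\frac\varepsilon{144\eta^2},\ \frac{N\varepsilon}{12\eta}\Big\},$$
and that no dataset has it when $2\varepsilon/3>\eta$. ∎
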